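\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Ric}{{\rm Ric}}
\newcommand{\Nin}{N_{\rm in}}
\newcommand{\Nout}{N_{\rm out}}
\newcommand{\eps}{\varepsilon}

\title{Curvature-based Clustering without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ricci flow clusters a graph by evolving its edge weights until the bridges between communities are heavier than the edges inside them. Tian, Lubberts and Weber proved that this succeeds on the symmetric graphs $G_{a,b}$, built from $b$ equal cliques, when $a>b$. We prove a stronger guarantee for the same flow without any symmetry. The communities may be any graphs of Ollivier curvature above $1/2$, or dense quasi-random graphs, in any number and of any sizes. If the ratio $\mu$ of outer to inner degrees is small and any two communities are joined by at most one bridge, then one fixed cut-off recovers the communities at every iteration. Moreover, the lightest bridge has weight $\log t+\log\log t+O(1)$ and the heaviest internal edge has weight $\Theta(1/t)$. For arbitrary bridges, we show that the worst-case duration of separation is $\frac1{2\mu}(\log\frac1\mu+O(1))$ iterations. On $G_{a,b}$ itself, the threshold is $2(b-1)=3a$. Via line graphs, we also obtain guarantees for overlapping communities.
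\end{abstract}

\section{Introduction}

Many networks are organized into communities, groups of nodes that are well connected internally and only loosely connected to each other. Discrete curvature offers a geometric way of finding them. Under Ollivier's Ricci flow, positively curved edges shrink and negatively curved edges stretch. One expects the edges between communities, the \emph{bridges}, to become the heaviest, so that deleting all heavy edges leaves the communities behind \citep{ni2019,tlw}.

The guarantees for this method are much narrower than its applications. The main theorem of \citet{tlw} concerns the graphs $G_{a,b}$, in which $b$ equal cliques are joined through one node each. For $a>b$, it states that the bridges are heavier than the internal edges at all times, and that one of the two types of internal edges contracts to zero. Symmetry reduces the flow on $G_{a,b}$ to a recursion in three numbers. This reduction is lost once the communities differ in size, miss some edges, or are linked irregularly. Even on $G_{a,b}$, the theorem does not say whether whole communities contract or whether the bridges grow.

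In this paper, we analyze the same flow without symmetry. The main difficulty is its long-time behavior. Once the communities have contracted, a bridge gains and loses weight at rates that can cancel to first order, and a second-order term decides whether it survives. We control this term uniformly over a large class of graphs, and we determine how long separation lasts when the bridges are unrestricted.

\subsection{Overview and Summary of Contributions}
\begin{enumerate}
\item We prove separation at all times for heterogeneous communities linked in an arbitrary pattern, with at most one bridge per pair. All internal edges contract and all bridges diverge, and we find the exact rates for the heaviest internal edge and the lightest bridge (Theorem~\ref{thm:main}).
\item For arbitrary bridges, we determine the worst-case duration of separation, including its leading constant (Theorems~\ref{thm:horizon} and~\ref{thm:sharp}).
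\item On $G_{a,b}$ with $a\ge4$, we relax $a>b$ to $2(b-1)<3a$, show that the guarantee fails for $2(b-1)>3a$, and compute the asymptotics with exact constants (Theorem~\ref{thm:gab}).
\item We extend the mixed-membership guarantee of \citet{tlw} from a tree with one mixed node to networks in which every member may belong to several communities (Corollary~\ref{cor:mixed}).
\end{enumerate}

\section{Clustering via Ricci Flow}

\subsection{The Flow}
Let $G=(V,E)$ be a finite, simple, connected graph with initial weights $w^0\equiv1$. Given weights $w^t$, let $d_t$ be their path distance, and endow the neighborhood of each node $x$ with the measure
\[
m_x^t(z)=\frac{e^{-w^t_{xz}}}{\sum_{z'\sim x}e^{-w^t_{xz'}}}\qquad(z\sim x).
\]
Ollivier's Ricci curvature (ORC) is $\Ric_O^t(x,y)=1-W_1(m_x^t,m_y^t)/d_t(x,y)$, where $W_1$ is the Wasserstein-1 distance for $d_t$ \citep{ollivier}. The Ricci flow is
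\begin{equation}\label{eq:flow}
w^{t+1}_{xy}=\big(1-\Ric_O^t(x,y)\big)\,d_t(x,y)=W_1(m_x^t,m_y^t)\qquad(\{x,y\}\in E).
\end{equation}
The weights stay positive, because $m_x^t(x)=0<m_y^t(x)$. Since $W_1$ satisfies the triangle inequality, $d_t(x,y)=w^t_{xy}$ on every edge.

We write $m[h]=\sum_v m(v)h(v)$. If $h$ is 1-Lipschitz, that is, $|h(u)-h(v)|\le w^t_{uv}$ on every edge, then $w^{t+1}_{xy}\ge m_x^t[h]-m_y^t[h]$.

\subsection{Single-Membership Community Structure}
Fix a partition of $V$ into at least two \emph{communities}, each inducing a connected subgraph with at least two nodes. An edge is \emph{internal} if it lies inside a community and a \emph{bridge} otherwise. Let $\Nin(x)$ and $\Nout(x)$ be the neighbors of $x$ inside and outside its community, and set $a_x=|\Nin(x)|$.

\begin{defn}
The \emph{mixing ratio} is $\mu=\max_x|\Nout(x)|/a_x$, a worst-case variant of the mixing parameter of \citet{lfr}. The partition is \emph{singly linked} if any two communities are joined by at most one bridge.
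\end{defn}

We track the two quantities
\[
M_t=\min_{e\text{ bridge}}w^t_e,\qquad I_t=\max_{e\text{ internal}}w^t_e .
\]
The flow \emph{separates} at time $t$ if $M_t>I_t$. In that case, deleting the edges above a cut-off between $I_t$ and $M_t$ leaves exactly the communities as components.

The graph $G_{a,b}$ consists of $b$ copies of $K_{a+1}$. Each copy has one \emph{bridge node} and $a$ \emph{internal nodes}, and the bridge nodes are pairwise adjacent. It is singly linked, with $\mu=(b-1)/a$. Let $w_1^t$, $w_2^t$, $w_3^t$ be the weights of the edges that contain two, one and no bridge nodes, respectively. The result that we improve is the following.

\begin{theorem}[{\citealp[sec.~6.1.2]{tlw}}]\label{thm:tlw}
Let $a>b\ge2$. Under the flow \eqref{eq:flow} on $G_{a,b}$, we have $w_3^t\to0$, and $w_1^t>\max\{w_2^t,w_3^t\}$ for all $t\ge1$.
\end{theorem}

\subsection{Mixed-Membership Community Structure}
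The \emph{line graph} $L(G)$ has the edges of $G$ as nodes, two being adjacent if they share an endpoint. To detect overlapping communities, \citet{tlw} cluster $L(G)$. They then label each node $v$ of $G$ by the fractions $y_l(v)$ of its edges that fall into the clusters $l$. Their guarantee covers the tree $L_{a,b}$ whose line graph is $G_{a,b}$. We consider the following larger class.

\begin{defn}
An \emph{affiliation graph} is a connected bipartite graph on \emph{hubs} and \emph{members}, with at least two hubs. Each hub forms a community together with its neighbors.
\end{defn}

The tree $L_{a,b}$ has $b$ hubs, $a$ private members for each hub, and one member shared by all hubs.

\section{Related Work}

\paragraph{Guarantees on symmetric graphs.}
The graphs $G_{a,b}$ and the measures proportional to $e^{-d^p}$ go back to \citet{ni2019}, who analyzed uniform measures ($p=0$). \citet{feng} used that analysis to study modularity along the flow. Theorem~\ref{thm:tlw} treats $p=1$. \citet{qin} treat normalized flows, including lazy measures with $p=2$. All of these guarantees concern the same symmetric family.

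\paragraph{Random graphs.}
\citet{kotharkar} analyzes a curvature reweighting on the balanced two-block stochastic block model. That scheme keeps the unweighted metric fixed, and the analysis covers a fixed number of iterations. Our results are deterministic, and both the metric and the measures evolve.

\paragraph{Long-time behavior.}
\citet{limuench} prove convergence of the discrete-time flow with surgery when the underlying random walk is fixed. For continuous-time flows, \citet{bai} prove existence and uniqueness, and \citet{trees} study the asymptotics on trees. These works do not address the recovery of a prescribed partition.

\section{Curvature Bounds along the Flow}\label{sec:bounds}

The lemmas of this section are proved in Appendix~\ref{app:lemmas}.

\subsection{Cohesive Communities}
The flow tilts the measures $m_x^t$ away from the uniform ones, so we need communities whose positive curvature survives a moderate tilt. Call a probability measure on a finite set \emph{$\theta$-flat} if any two of its point masses have ratio at most $e^\theta$.

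\begin{defn}
Let $0<\kappa<1$. A connected unweighted graph $H$ with at least two nodes is \emph{$\kappa$-cohesive} if there is $\theta\in[1/2,1]$ such that all adjacent $x,y$ satisfy the following, with neighborhoods and distances taken in $H$:
\begin{enumerate}
\item[(C1)] $\deg y\le2\deg x$;
\item[(C2)] the uniform measures on $N(x)$ and $N(y)$ have $W_1$-distance at most $(1-\kappa)\theta$;
\item[(C3)] any $\theta$-flat measures on $N(x)$ and $N(y)$ have $W_1$-distance at most $1-\kappa$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:examples}
Let $H$ be a connected unweighted graph with at least two nodes.
\begin{enumerate}
\item If every edge of $H$ has ORC at least $\frac12+\kappa$, then $H$ is $\kappa$-cohesive.
\item Let $0<\eta\le1$. Suppose that all degrees lie in $[D,2D]$, adjacent nodes have at least $\eta D$ common neighbors, and any two disjoint sets of at least $\eta D/100$ nodes are joined by an edge. Then $H$ is $\eta/8$-cohesive.
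\end{enumerate}
\end{lem}

\begin{example}
The clique $K_n$ has ORC $1-1/(n-1)$, so it is $1/4$-cohesive for $n\ge5$. If $n\rho^3/\log n\to\infty$, then the random graph $G(n,\rho)$ is $\rho/8$-cohesive with high probability. To see this, take $D=0.9\rho n$ and $\eta=\rho$. Chernoff's bound controls degrees and common neighbors. Two disjoint sets of size $s=\lceil\eta D/100\rceil$ with no edge between them exist with probability at most $n^{2s}e^{-\rho s^2}\to0$.
\end{example}

\subsection{Bounds for One Iteration}
We measure the influence of the bridges by
\[
q_x^t=m_x^t(\Nout(x)),\qquad J_t=\max_x\sum_{z\in\Nout(x)}m_x^t(z)\,(w^t_{xz}+I_t).
\]

\begin{lem}[Arbitrary bridges]\label{lem:step}
Suppose that all communities are $\kappa$-cohesive and $\mu\le\kappa/12$. Then for all $t\ge0$ and all edges $\{x,z\}$, we have $I_t\le1$ and
\begin{gather}
\frac{e^{-w^t_{xz}}}{(1+\mu)a_x}\le m_x^t(z)\le\frac{e^{I_t-w^t_{xz}}}{a_x},\qquad q_x^t\le\mu e^{I_t}\le3\mu,\label{eq:mass}\\
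J_t\le3\mu(1+M_t)e^{-M_t}\le3\mu,\label{eq:J}\\
I_{t+1}\le(1-\kappa)I_t+2J_t,\qquad I_t\le e^{-\kappa t}+6\mu\min\{t,1/\kappa\},\label{eq:I}\\
M_{t+1}\ge(1-2\mu e^{I_t})M_t,\label{eq:M}\\
|w^{t+1}_{xz}-w^t_{xz}|\le2I_t+2J_t.\label{eq:slow}
\end{gather}
\end{lem}

The bound \eqref{eq:M} still allows the bridges to decay. In the singly linked case, the weight that a bridge loses reappears on the adjacent internal edges and is returned in the next iteration. To express this, let
\[
s_x^t=\min_{u\in\Nin(x)}w^t_{xu},\qquad p_x^t=\min_{u\in\Nin(x)}m_u^t(x).
\]

\begin{lem}[Singly linked communities]\label{lem:single}
Suppose that the partition is singly linked.
\begin{enumerate}
\item $M_1\ge2-2\mu$.
\item If $0\le s\le\min\{s_x^t,M_t\}$, then $s_x^{t+1}\ge q_x^t(M_t-s)+p_x^t s$.
\item If $\{x,y\}$ is a bridge with $w^t_{xy}+2I_t\le2M_t$, then
\[
w^{t+1}_{xy}\ge\Big(1-\frac{q_x^t+m_x^t(y)}2-\frac{q_y^t+m_y^t(x)}2\Big)w^t_{xy}+(1-q_x^t)s_x^t+(1-q_y^t)s_y^t .
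\]
\end{enumerate}
\end{lem}

\section{Theoretical Results}

\subsection{Single-Membership Case}

\paragraph{Separation at all times.}
Our main result places no restriction on the number of communities, on their relative sizes, or on which pairs are linked.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let the communities of $G$ be $\kappa$-cohesive and singly linked, with $\mu\le c\kappa$, and let the weights evolve under \eqref{eq:flow}.
\begin{enumerate}
\item For every $t\ge1$, we have $I_t<1$ and $M_t\ge1.9$. Hence the cut-off $1$ recovers the communities at every iteration.
\item As $t\to\infty$, with implied constants depending on $G$ and $\kappa$,
\[
M_t=\log t+\log\log t+O(1),\qquad I_t=\Theta(1/t),
\]
and every bridge has weight $\Theta(\log t)$.
\end{enumerate}
\end{theorem}

The full proof is in Appendix~\ref{app:main}; its outline is as follows. The communities contract before the bridges have lost much weight, and from then on all measures vary slowly. Consider a bridge $\{x,y\}$ of nearly minimal weight $w$, and put $r=m_x^t(y)\approx e^{-w}/a_x$. At its end $x$, the bridge loses $rw$ in one iteration and regains it in the next. By Lemma~\ref{lem:single}, the remainder is at least about $rw(p_x^t-2r)$. This is positive, because $p_x^t$ is at least about $1/(2a_x)$ and $2e^{-1.9}<1/2$. A barrier argument turns this delayed gain into a growing lower bound for all bridges at once.

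\paragraph{Arbitrary bridges.}
Without the single-link assumption, separation still holds for a long time.

\begin{theorem}\label{thm:horizon}
Let the communities of $G$ be $\kappa$-cohesive.
\begin{enumerate}
\item If $\mu\le\kappa/1000$, then the flow separates at all times $1\le t\le\frac1{2\mu}\log\frac{\kappa}{12\mu}$.
\item If there are two communities and $\mu\le\kappa^2/50$, then it separates at all times $t\ge1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that the following hold for all large $n$, with $\mu=1/(n-1)$.
\begin{enumerate}
\item There is a graph of three cliques with mixing ratio $\mu$ on which the flow fails to separate at some time $1\le t\le\frac1{2\mu}(\log\frac1\mu+C)$.
\item If two copies of $K_n$ are joined by two disjoint bridges, then all weights stay bounded.
\end{enumerate}
\end{theorem}

Thus, for fixed $\kappa\le1/4$, the time bound in Theorem~\ref{thm:horizon} is optimal up to an additive $O(1/\mu)$. Furthermore, the divergence in Theorem~\ref{thm:main} can fail as soon as two bridges per pair are allowed. The proofs are in Appendices~\ref{app:horizon} and~\ref{app:sharp}.

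\paragraph{The threshold on $G_{a,b}$.}
For the symmetric model, we can treat large mixing ratios as well.

\begin{theorem}\label{thm:gab}
Let the weights of $G_{a,b}$, with $a,b\ge2$, evolve under \eqref{eq:flow}.
\begin{enumerate}
\item Suppose that $a\ge4$ and $2(b-1)<3a$, or that $(a,b)=(3,2)$. Then $w_1^t>\max\{w_2^t,w_3^t\}$ for all $t\ge1$, and $w_3^t\to0$. With $K=ab-2a+b$, we have
\[
w_1^t=\log\frac{K\,t\log t}{a(a-1)}+o(1),\qquad w_2^t=(1+o(1))\,\frac{a(b-1)}{K\,t}.
\]
\item If $2(b-1)>3a$, then $w_1^1<w_2^1$.
\end{enumerate}
\end{theorem}

Every pair $a>b\ge2$ falls under part 1, so this result contains Theorem~\ref{thm:tlw}. The proof is in Appendix~\ref{app:gab}.

\subsection{Mixed-Membership Case}

\begin{cor}\label{cor:mixed}
Let $G$ be an affiliation graph whose hubs have degree at least $5$. Let $\mu$ be the maximum of $(\deg v-1)/(\deg h-1)$ over adjacent members $v$ and hubs $h$, and run \eqref{eq:flow} on $L(G)$.
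\begin{enumerate}
\item Suppose that $\mu\le c/4$ and any two hubs share at most one member. Then at every time $t\ge1$, the cut-off $1$ produces one cluster per hub. Every member $v$ receives the label $y_h(v)=1/\deg v$ if $v\sim h$, and $y_h(v)=0$ otherwise.
\item For arbitrary overlaps and $\mu\le1/4000$, some cut-off produces these labels at every time $1\le t\le\frac1{2\mu}\log\frac1{48\mu}$.
\end{enumerate}
\end{cor}

\begin{proof}
The edges at each hub form a $1/4$-cohesive clique in $L(G)$, and these cliques partition its nodes. The node $\{h,v\}$ has $\deg h-1$ inner and $\deg v-1$ outer neighbors. The bridges between two cliques correspond to the common members of their hubs. Now apply Theorems~\ref{thm:main} and~\ref{thm:horizon}.
\end{proof}

\section{Discussion}
Ricci flow does not need symmetry to recover communities, but its long-time behavior depends on how they are linked. With single links, the flow can be run indefinitely and the cut-off requires no tuning. With many parallel bridges, running it for too long can destroy a separation that had already been achieved.

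Several questions remain open. The constant $c$ in Theorem~\ref{thm:main} is small, and we have not optimized it. Theorem~\ref{thm:gab} omits the boundary $2(b-1)=3a$ and five pairs with $a\le3$. Like Theorem~\ref{thm:tlw}, our results concern exact ORC without renormalization, whereas implementations often renormalize the weights and approximate the curvature. Finally, Corollary~\ref{cor:mixed} does not cover the mixed-membership stochastic block model, whose line graph does not have a small mixing ratio.

\appendix
\section{Proofs}

\subsection{Proofs of Results in Section~\ref{sec:bounds}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
1. Take $\theta=1/2$. The uniform measures have $W_1$-distance at most $\frac12-\kappa$, which gives (C2). Their total variation distance is at most this, and at least $1-\deg x/\deg y$, which gives (C1).

Passing from the uniform measure to a $\theta$-flat one changes the log-odds of any set by at most $\theta$, and hence its probability by at most $\theta/4=1/8$. A neighborhood has diameter at most $2$ in $H$, so each measure moves by at most $1/4$ in $W_1$. This gives (C3).

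2. We adapt the matching argument used for random graphs by \citet{lly}. Take $\theta=1$. Condition (C1) is clear, and (C2) is a special case of (C3).

All point masses of $1$-flat measures $\nu_x,\nu_y$ lie in $[1/(2eD),e/D]$. Leave their common part, of mass at least $\eta/(2e)$, in place. Move mass from $(\nu_x-\nu_y)_+$ to $(\nu_y-\nu_x)_+$ along single edges for as long as possible, exhausting a source or a sink in each move. The remaining supports are disjoint and have no edge between them, so one has fewer than $\eta D/100$ nodes. The remaining mass is therefore at most $e\eta/100$, and it travels distance at most $3$. The total cost is at most $1-\eta/(2e)+2e\eta/100\le1-\eta/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We use induction on $t$, so assume $I_t\le1$. The normalizing constant of $m_x^t$ lies between $a_xe^{-I_t}$ and $(1+\mu)a_x$, which gives \eqref{eq:mass}. Since $(1+w)e^{-w}$ is decreasing for $w\ge0$, \eqref{eq:J} follows.

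Let $\bar m_x$ be $m_x^t$ conditioned on $\Nin(x)$. Moving the outer mass through $x$ shows that $W_1(m_x^t,\bar m_x)\le J_t$. Fix a community $B$ with parameter $\theta$, and let $I_t(B)$ be its largest internal weight. On $B$, the distance $d_t$ is at most $I_t(B)$ times the unweighted distance of $B$. The measures $\bar m_x$ for $x\in B$ are $I_t(B)$-flat, and they are uniform if $t=0$.

By (C2), $I_1(B)\le(1-\kappa)\theta+2J_0$. If $I_t(B)\le\theta$, then (C3) gives $I_{t+1}(B)\le(1-\kappa)I_t(B)+2J_t$. As $2J_t\le6\mu\le\kappa\theta$, we obtain $I_t(B)\le\theta\le1$ for all $t\ge1$. This closes the induction and proves the first part of \eqref{eq:I}. The second part follows by iteration.

For a bridge $\{x,y\}$ with $x\in B$, the function $M_t\mathbf 1_B$ is 1-Lipschitz and gives $w^{t+1}_{xy}\ge(1-q_x^t-q_y^t)M_t$. This proves \eqref{eq:M}. Finally, $W_1(m_x^t,\delta_x)\le I_t+J_t$ for all $x$, so \eqref{eq:slow} follows from the triangle inequality.
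\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
1. Let $\{x,y\}$ be a bridge. No edge joins $\Nin(x)$ to $\Nin(y)$, so $h=\mathbf 1_{\Nin(x)}-\mathbf 1_{\Nin(y)}$ is 1-Lipschitz at time $0$. It gives $w^1_{xy}\ge2-q_x^0-q_y^0\ge2-2\mu$.

2. Set $h(x)=-s$, set $h=M_t-s$ on every community that meets $\Nout(x)$, and set $h=0$ elsewhere. Along internal edges, $h$ changes only at $x$, and there by $s\le s_x^t$. Along bridges it changes by at most $M_t$. Thus $h$ is 1-Lipschitz.

Let $u\in\Nin(x)$. As the partition is singly linked, no community meets both $\Nout(u)$ and $\Nout(x)$. Hence $m_x^t[h]=q_x^t(M_t-s)$ and $m_u^t[h]=-m_u^t(x)s$, which gives the claim.

3. Let $w=w^t_{xy}$. Set $h(x)=w/2$, and $h=w/2+s_x^t$ on the rest of the community of $x$. Set $h(y)=-w/2$, and $h=-w/2-s_y^t$ on the rest of the community of $y$. Set $h=0$ elsewhere. Every bridge other than $\{x,y\}$ has an endpoint where $h=0$, so $h$ changes along it by at most $w/2+I_t\le M_t$. Thus $h$ is 1-Lipschitz. We have
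\[
m_x^t[h]=(1-q_x^t)(w/2+s_x^t)-m_x^t(y)\,w/2,
\]
and the analogous formula holds for $-m_y^t[h]$. Adding the two gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\eps$ be a sufficiently small absolute constant, and take $c=\eps^2$. Until the last step of the proof, all implied constants are absolute and independent of $\eps$. By \eqref{eq:I}, we have $I_t\le1-\kappa+6\mu<1$ for all $t\ge1$.

\paragraph{The first iterations.}
Let $t_0=\lceil\kappa^{-1}\log(2/\eps)\rceil$ and $t_1=t_0+2$. For $t\ge t_0$, Lemma~\ref{lem:step} gives $I_t\le\eps$. Hence, on every edge,
\begin{equation}\label{eq:regime}
m_x^t(z)=(1+O(\eps))\frac{e^{-w^t_{xz}}}{a_x},\qquad w^{t+1}_{xz}=w^t_{xz}+O(\eps)\qquad(t\ge t_0).
\end{equation}
Since $\mu t_1=O(\eps)$, Lemma~\ref{lem:single}(1) and \eqref{eq:M} give
\begin{equation}\label{eq:start}
M_t\ge(2-2\mu)(1-6\mu)^{t_1}\ge1.95\qquad(1\le t\le t_1).
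\end{equation}

\paragraph{The barrier.}
Let $Y(\Lambda)=e^\Lambda/\Lambda$ and $D=\max_xa_x$. On $[1.9,\infty)$, the function $Y$ is increasing and satisfies $Y'\ge Y/3$. Define $\Lambda_t\ge1.9$ by
\[
Y(\Lambda_t)=Y(1.9)+\frac{(t-t_1)_+}{100D^2}.
\]
Then
\begin{equation}\label{eq:increment}
0\le\Lambda_{t+1}-\Lambda_t\le\frac{3}{100D^2}\,\Lambda_te^{-\Lambda_t},
\end{equation}
which is $O(\eps)$ because $1/D\le\mu$. We claim that
\begin{equation}\label{eq:claim}
M_t\ge\Lambda_t\qquad\text{for all }t\ge1 .
\end{equation}

Suppose that the claim first fails at time $T$, on the bridge $\{x,y\}$. By \eqref{eq:start}, $T>t_1$. Write
\[
w_t=w^t_{xy},\qquad \xi_t=w_t-\Lambda_t,\qquad \sigma=\frac1{a_x}+\frac1{a_y}\in\Big[\frac2D,\,2\mu\Big].
\]
Let $\tau$ be the last time in $[t_1,T)$ with $\xi_\tau\ge\sigma/20$. It exists by \eqref{eq:start}. We have $\xi_t<\sigma/20$ for $\tau<t\le T$, and from time $t_0$ on, $\xi_t$ changes by $O(\eps)$ per step. Therefore $0\le\xi_t\le O(\eps)$ for $\tau-2\le t<T$.

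\paragraph{The second-order gain.}
Split $q_x^t=r_x^t+f_x^t$, where $r_x^t=m_x^t(y)$. Split $q_y^t$ in the same way, and let $R_t=r_x^t+r_y^t$. Fix $t\in[\tau,T)$, and abbreviate $\Lambda=\Lambda_t$, $\rho=e^{-\Lambda}/a_x$ and $f=f_x^t$. Both $\rho$ and $f$ are $O(\eps)$.

For $j\in\{t-2,t-1,t\}$, we have $M_j\ge\Lambda_j=(1+O(\eps))\Lambda$. Moreover, \eqref{eq:regime} and (C1) give
\begin{equation}\label{eq:frozen}
r_x^j=(1+O(\eps))\rho,\qquad f_x^j=(1+O(\eps))f,\qquad p_x^j\ge\frac{1-O(\eps)}{2a_x}.
\end{equation}
Lemma~\ref{lem:single}(2) at time $t-2$, with parameter $0$, shows that $s_x^{t-1}\ge s:=r_x^{t-2}\Lambda_{t-2}$. We apply it again at time $t-1$ with parameter $s$, and multiply by $1-q_x^t$:
\[
(1-q_x^t)s_x^t\ \ge\ q_x^{t-1}\Lambda_{t-1}-q_x^{t-1}(q_x^t\Lambda_{t-1}+s)+(1-q_x^t)p_x^{t-1}s .
\]
By \eqref{eq:frozen}, the three terms satisfy
\begin{align*}
q_x^{t-1}\Lambda_{t-1}&=r_x^{t-1}\Lambda_{t-1}+(1+O(\eps))\Lambda f,\\
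q_x^{t-1}(q_x^t\Lambda_{t-1}+s)&=(1+O(\eps))\Lambda(\rho+f)(2\rho+f)=(2+O(\eps))\Lambda\rho^2+O(\eps)\Lambda f,\\
(1-q_x^t)p_x^{t-1}s&\ge(1-O(\eps))\Lambda\rho/(2a_x).
\end{align*}
We have $\frac12-2e^{-\Lambda}\ge\frac12-2e^{-1.9}>\frac15$ and $w_t=\Lambda+O(\eps)$. For small $\eps$, it follows that
\[
(1-q_x^t)s_x^t\ \ge\ r_x^{t-1}\Lambda_{t-1}+\frac{f_x^t\,w_t}2+\frac{\Lambda e^{-\Lambda}}{6a_x^2}.
\]
The same bound holds at $y$. Lemma~\ref{lem:single}(3) applies, since $w_t+2I_t=\Lambda+O(\eps)\le2M_t$. Using $a_x^{-2}+a_y^{-2}\ge\sigma^2/2$, we obtain
\begin{equation}\label{eq:gain}
w_{t+1}\ge(1-R_t)w_t+R_{t-1}\Lambda_{t-1}+\tfrac1{12}\sigma^2\Lambda_te^{-\Lambda_t}\qquad(\tau\le t<T).
\end{equation}

\paragraph{The barrier is never crossed.}
Put $Z_t=\xi_t+R_{t-1}\Lambda_{t-1}$. The right-hand side of \eqref{eq:increment} is at most $\frac1{100}\sigma^2\Lambda_te^{-\Lambda_t}$, and $1.9(\frac1{12}-\frac1{100})>\frac18$. So \eqref{eq:gain} yields
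\[
Z_{t+1}\ge Z_t-R_t\xi_t+\tfrac18\sigma^2e^{-\Lambda_t}\qquad(\tau\le t<T).
\]
For $\tau<t<T$, we have $R_t\xi_t\le(1+O(\eps))\sigma^2e^{-\Lambda_t}/20$, and hence $Z_{t+1}\ge Z_t$. Thus $Z_T\ge Z_{\tau+1}\ge Z_\tau-R_\tau\xi_\tau$, that is,
\[
\xi_T\ge(1-R_\tau)\xi_\tau+R_{\tau-1}\Lambda_{\tau-1}-R_{T-1}\Lambda_{T-1}.
\]
By \eqref{eq:frozen}, the last two products equal $(1+O(\eps))\sigma/Y(\Lambda_\tau)$ and $(1+O(\eps))\sigma/Y(\Lambda_{T-1})$, respectively. Since $Y(\Lambda_{T-1})\ge Y(\Lambda_\tau)\ge1$, we conclude that $\xi_T\ge\sigma/20-O(\eps)\sigma>0$. This contradicts the choice of $T$. Hence \eqref{eq:claim} holds, and part 1 follows.

\paragraph{The rates.}
Implied constants may now depend on $G$ and $\kappa$. By \eqref{eq:claim}, $Y(M_t)=\Omega(t)$. Then \eqref{eq:J} gives $J_t=O(1/Y(M_t))=O(1/t)$, and \eqref{eq:I} gives $I_t=O(1/t)$. Summing \eqref{eq:slow} shows that every weight is $O(\log t)$.

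For the upper bound on $M_t$, let $S_t=M_t+2I_t/\kappa$. By \eqref{eq:I} and \eqref{eq:slow},
\[
S_{t+1}\le S_t+(2+4/\kappa)J_t=S_t+O(1/Y(M_t)).
\]
We have $Y(S+h)\le e^hY(S)$ for $h\ge0$, and in particular $Y(S_t)\le e^{2/\kappa}Y(M_t)$. Consequently $Y(S_{t+1})\le Y(S_t)+O(1)$, and $Y(M_t)\le Y(S_t)=O(t)$. Thus $e^{M_t}/M_t=\Theta(t)$, which gives $M_t=\log t+\log\log t+O(1)$.

Finally, apply Lemma~\ref{lem:single}(2) with $s=0$ at an endpoint of a lightest bridge. Together with \eqref{eq:mass}, it gives $I_{t+1}\ge M_te^{-M_t}/(2D)=\Omega(1/t)$. \qed

\subsection{Proof of Theorem~\ref{thm:horizon}}\label{app:horizon}

\paragraph{Part 1.}
For $1\le t\le2/\kappa$, Lemma~\ref{lem:step} gives
\[
I_t\le e^{-\kappa t}+6\mu t\le1-0.4\kappa t+6\mu t<1-6\mu t\le M_t .
\]
Now let $\zeta=\mu/\kappa\le10^{-3}$, and suppose that $t>2/\kappa$ and $e^{-2\mu t}\ge12\zeta$. We use \eqref{eq:M}, together with $e^{I_j}\le1+2I_j$ and $\log(1-x)\ge-x-x^2$ for $0\le x\le1/2$. As $\sum_{j<t}I_j\le1/\kappa+6\zeta t$ by \eqref{eq:I}, we get
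\[
\log M_t\ge-2\mu t-4\mu\sum_{j<t}I_j-36\mu^2t\ge-2\mu t-4\zeta-30\zeta\log\frac1{12\zeta}\ge-2\mu t-0.14 .
\]
Hence $M_t\ge0.8e^{-2\mu t}$. On the other hand,
\[
I_t\le e^{-\kappa t}+6\zeta\le(e^{-1.99}+0.5)e^{-2\mu t}<0.7e^{-2\mu t}.
\]

\paragraph{Part 2.}
We use the Bonnet--Myers argument of \citet{ollivier}. Suppose that two nodes of a community have unweighted distance $\Delta$ within it. The $W_1$-distance between their uniform measures in that community is at least $\Delta-2$, and by (C2) it is at most $(1-\kappa)\Delta$. So $\Delta\le2/\kappa$.

With two communities, routing through a lightest bridge shows that every bridge has weight at most $M_t+4I_t/\kappa$. If $I_t\le M_t$, then $J_t\le3\mu(2+4/\kappa)M_t\le18\mu M_t/\kappa$, and therefore
\[
I_{t+1}\le(1-\kappa+36\mu/\kappa)M_t<(1-6\mu)M_t\le M_{t+1}.
\]
Since $I_0=M_0$, the claim follows by induction. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

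Both examples have mixing ratio $\mu=1/(n-1)$, and Lemma~\ref{lem:step} applies with $\kappa=1/4$. Every point mass of every $m_x^t$ is at most $3\mu$. Primes denote values at time $t+1$, and implied constants are absolute.

\paragraph{Part 1.}
Take cliques on $\{v_1,\dots,v_n\}$, $\{u_1,\dots,u_n,x\}$ and $\{y,z_1,\dots,z_n\}$. The bridges are $\{v_i,u_i\}$ for $1\le i\le n$, and $\{x,y\}$. By symmetry, the path $v_i,u_i,x,y,z_i$ has weights $\ell,s,\beta,s^*$ that do not depend on $i$. It is a shortest path, since every path between its endpoints uses an edge of each of these four types.

Let $\gamma_t$ be the largest weight of the edges $\{v_i,v_j\}$, $\{u_i,u_j\}$ and $\{z_i,z_j\}$. The measures at the ends of such an edge differ by moving at most two point masses along edges of these types. Hence $\gamma_t\le(6\mu)^t$. Inside each clique, the uniform neighborhood measures are within $\mu$ of each other, so the proof of Lemma~\ref{lem:step} gives $I_1\le7\mu$. By \eqref{eq:I}, $I_t=O(\mu)$ for all $t\ge1$.

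Moving all mass from $v_i,u_i,z_i$ to $v_1,u_1,z_1$ changes each $W_1$-distance by at most $2\gamma$. The resulting measures lie on a line, where $W_1$ is the area between the distribution functions. Write $q_u=q_{u_1}$, $q_v=q_{v_1}$ and $p=m_{u_1}(x)$. For $t\ge1$, we find
\begin{align*}
\ell'&=(1-q_u-q_v)\ell+ps+O(\gamma),\\
s'&=q_u\ell+q_x\beta+O(\mu^2+\gamma),\\
\beta'&=(1-q_x-q_y)\beta+s+s^*+O(\mu^2+\gamma),\\
(s^*)'&=q_y\beta+O(\mu^2+\gamma).
\end{align*}
By \eqref{eq:mass}, $q_u$ and $q_v$ equal $(1+O(\mu))\mu e^{-\ell}$, and $p=(1+O(\mu))\mu$.

Restrict to $1\le t\le\mu^{-3/2}$, so that the error terms sum to $O(\mu^{1/2})$. We have $\ell_1\le3$ and
\[
\ell'\le(1-2\mu e^{-\ell})\ell+O(\mu^2+\gamma).
\]
Hence $\ell_t\le4$, and summing the inequality gives $\mu\sum_t\ell_t=O(1)$. Since $1-2\mu e^{-\ell}\le e^{-2\mu+2\mu\ell}$, iterating it now gives $\ell_t=O(e^{-2\mu t}+\mu)$.

The sum $s+\beta+s^*$ changes by $q_u\ell+O(\mu^2+\gamma)$ per step, and $1-6\mu\le\beta_1\le3$. It follows that $1/2\le\beta_t\le O(1)$. The function equal to $\beta$ on the third clique and to $0$ elsewhere shows that $s'\ge q_x\beta$. Thus $s_t\ge c'\mu$ for $t\ge2$, with an absolute constant $c'>0$.

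For $t\ge\frac1{2\mu}\log\frac1\mu$, we have $\ell=O(\mu)$ and $\gamma=O(\mu^3)$. If the flow separates at such a time, then $\ell>s\ge c'\mu$, and so
\[
\ell'\le(1-2\mu+\mu+O(\mu^2))\ell\le(1-\mu/2)\ell .
\]
This can hold for only $O(1/\mu)$ consecutive steps before $\ell\le c'\mu$, which proves part 1.

\paragraph{Part 2.}
Let $u$ be the weight of the bridges, and let $v$ be the weight of the edges between an endpoint of a bridge and a non-endpoint. Let $\gamma_t$ be the largest remaining weight. As before, $\gamma_t\le(6\mu)^t$.

An endpoint puts mass $q$ across its bridge and mass $g$ on the other endpoint in its clique. A non-endpoint puts mass $p$ on each of the two endpoints in its clique. The same reduction to a line gives
\[
u'=(1-2q)u+2(1-q-g)v+O(\gamma),\qquad v'=qu+|q+g-2p|\,v+O(\gamma).
\]
From the definition of the measures, $p\le e^{\gamma}/(n-1)$ and $q+g\ge e^{-\gamma}/(n-1)$. Hence $|q+g-2p|\le q+g+O(\gamma)$. As $v\le1$, the quantity $u+2v$ increases by at most $O(\gamma_t)$ in step $t$, and these increments are summable. \qed

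\subsection{Proof of Theorem~\ref{thm:gab}}\label{app:gab}

Write $n=b-1$ and $(u,v,\omega)=(w_1^t,w_2^t,w_3^t)$, with primes for time $t+1$. Set
\[
\delta=u-v,\qquad z=e^{-\delta},\qquad C=a+nz .
\]
A bridge node puts mass $g=1/C$ on each internal neighbor and $r=z/C$ on each other bridge node; let $q=nr$. An internal node puts mass $p=1/(1+(a-1)e^{v-\omega})$ on its bridge node. By the triangle inequality, $\omega\le2v$.

\paragraph{The recursion.}
Whenever $\delta\ge0$,
\begin{equation}\label{eq:rec}
\begin{aligned}
u'&=(1-q-r)u+2(1-q)v,\\
v'&=qu+|q-p|\,v+\big(g-(p-q)_+\big)_+\,\omega,\\
\omega'&=(1-p)\,\omega/(a-1).
\end{aligned}
\end{equation}
These formulas are due to \citet{tlw} for $a>b$. We recall the argument to confirm that it needs only $\delta\ge0$. The formula for $\omega'$ holds because the two measures differ in a single point mass.

For $u'$, gather the mass $1-q$ at the first bridge node, send $1-q-r\ge0$ across the bridge, and spread mass $1-q$ over the second clique. A matching 1-Lipschitz function takes the values $\pm u/2$ at the two bridge nodes, $\pm(u/2+v)$ at their internal neighbors, and $0$ elsewhere.

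For $v'$, move the outer mass $q$ to the bridge node. Exchange mass $|q-p|$ between the bridge node and the internal nodes; if $p>q$, draw first on the mass $g$ at the internal endpoint. Spread what is left at that endpoint over the other internal nodes. A matching 1-Lipschitz function equals $u$ outside the clique and $0$ at its bridge node. At the internal endpoint and at the other internal nodes, it takes the values $(\omega-v,-v)$ if $p\le q$, the values $(v,v-\omega)$ if $0<p-q\le g$, and the values $(v,v)$ if $p-q>g$.

\paragraph{Iteration 1.}
From unit weights, we get $u_1=(3a-1)/(a+n)$, $\omega_1=1/a$ and
\[
v_1=\frac2{a+1}\quad(n=1),\qquad v_1=\frac{n(2a-1)}{a(a+n)}\quad(n\ge2).
\]
If $2n\ge3a+1$, then $n(2a-1)>a(3a-1)$, which proves part 2. From now on, we assume the hypothesis of part 1. In particular, $2n+1\le3a$.

\paragraph{An increasing potential.}
Let $\lambda=1+1/n$ and $P=u+\lambda v$. Since $q+r=\lambda q$, \eqref{eq:rec} gives
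\begin{equation}\label{eq:P}
P'\ge P+Fv,\qquad F=2-\lambda-2q+\lambda|q-p| .
\end{equation}
We show by induction that, for all $t\ge1$,
\begin{equation}\label{eq:inv}
P\ge1+\lambda\qquad\text{and}\qquad
\begin{cases}
v\le1/2&\text{if }n=1,\\
\delta\ge1&\text{if }n=2,\\
\delta\ge\omega/2&\text{if }n\ge3,
\end{cases}
\end{equation}
and that $F\ge F_0$ for some $F_0=F_0(a,n)>0$. Note that \eqref{eq:inv} implies $\delta>0$, $u\ge1$ and $v\ge1-\delta/2$. Since $\omega\le1/a$, it implies separation.

Consider $t=1$. For $n=1$, we have $P_1=3$ and $v_1\le1/2$. For $n\ge2$,
\[
P_1-1-\lambda=\frac{(n-1)a^2-n(n+1)}{na(a+n)},\qquad \delta_1=\frac{a(3a-1)-n(2a-1)}{a(a+n)} .
\]
The first expression is nonnegative, because $n(n+1)/(n-1)\le n+4\le a^2$. The second is at least $1$ for $n=2$. It decreases in $n$, so it is always at least $\frac{3a-1}{a(5a-1)}\ge\frac1{2a}$. Thus \eqref{eq:inv} holds at $t=1$.

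\paragraph{Iteration $t+1$.}
Since $v-\omega\ge-\omega/2\ge-1/(2a)$, we have $p\le p_0:=(a-\frac12+\frac1{2a})^{-1}$. Also $g\omega\le1/a^2$, and
\begin{equation}\label{eq:delta}
\delta'\ge(1-2q-r)u+(2-2q-|q-p|)v-g\omega .
\end{equation}
By \eqref{eq:P}, it suffices to bound $F$ from below and to verify the second condition of \eqref{eq:inv} at time $t+1$.

\medskip\noindent\underline{Case $n=1$, $a\ge3$.}
Here $u\ge2$, so $q\le e^{-3/2}/a$, while $p\ge e^{-1/2}/a$. Hence $F=2(p-2q)\ge0.3/a$. Moreover, $qu\le e^{1/2}ue^{-u}/a\le\frac23e^{-3/2}$ and $p\le\frac25$. Therefore $v'\le\frac23e^{-3/2}+\frac15+\frac19<\frac12$.

\medskip\noindent\underline{Case $n=2$, $a\ge4$.}
Here $q\le2/(4e+2)<1/6$ and $p\le2/7$. Hence $F\ge\frac12-2q\ge\frac16$, and \eqref{eq:delta} gives $\delta'\ge\frac7{12}P-\frac1{16}>1$.

\medskip\noindent\underline{Case $n\ge3$, $a\ge4$.}
Using $|q-p|\ge q-p$ and $1-q\ge a/(a+n)$, we get
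\[
nF\ge\frac{(n-1)a}{a+n}-(n+1)p_0 .
\]
To see that this is positive, note that
\[
\frac{(n+1)(a+n)}{n-1}=a+n+2+\frac{2(a+1)}{n-1}
\]
is convex in $n$. At both $n=3$ and $n=(3a-1)/2$, it is at most $3.5a<a/p_0$.

If $q\le p$, then $q\le2/7$ and $r\le q/3$, so \eqref{eq:delta} gives $\delta'\ge u/3-1/16\ge u/4\ge\omega'/2$. If $q>p$, then \eqref{eq:delta} gives
\[
C\delta'\ge(3a-(2n+1)z)v+(a-(n+1)z)\delta-\omega .
\]
Since $2n+1\le3a$ and $n+1\le13a/8$, it follows that
\begin{equation}\label{eq:phi}
\frac Ca\,\delta'\ge\phi-\frac\omega4,\qquad
\phi:=3(1-z)v+\Big(1-\frac{13}8z\Big)\delta\ \ge\ \delta\Big(1+z\Big(3v-\frac{13}8\Big)\Big),
\end{equation}
where we used $1-z\ge z\delta$. We distinguish three ranges:
\begin{itemize}
\item If $\delta\le1/2$, then $v\ge3/4$ and $z\ge0.6$, so $\phi\ge\frac43\delta\ge\frac23\omega$.
\item If $1/2\le\delta\le1$, then $v\ge1/2$, so $\phi\ge\frac78\delta>0.4$.
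\item If $\delta\ge1$, then the definition of $\phi$ gives $\phi\ge0.4(v+\delta)=0.4u\ge0.4$.
\end{itemize}
As $\omega\le1/4$, we have $\phi\ge\frac23\omega$ in all three ranges. With $C/a\le5/2$ and $\omega'\le\omega/3$, this gives $\delta'\ge\omega/6\ge\omega'/2$ and completes the induction.

\paragraph{Divergence and contraction.}
Suppose that $P$ is bounded. Then $u$ is bounded, so $q$ is bounded away from $0$, and so is $v'\ge qu$. By \eqref{eq:P}, $P$ then tends to infinity, a contradiction. Hence $P\to\infty$, and $u\ge P/(1+\lambda)\to\infty$.

Once $u$ is large, every case above gives $\delta'\ge\frac u8\min\{\delta,1\}$. For $n=1$, use $\delta'\ge P'-3/2\ge u-3/2$. For $n\ge3$ and $q>p$, use \eqref{eq:phi}, where $\phi\ge u\delta$ if $\delta\le1$ and $\phi\ge0.4u$ if $\delta\ge1$. The other cases are immediate.

As $\delta>0$, we eventually have $\delta\ge1$, and then $\delta'\ge u/8\ge u'/24$. Thus $qu\to0$. For large $t$, we have $v'\le qu+\frac25v+\omega$. Since $\omega'\le\omega/2$, both $\omega$ and $v$ tend to $0$.

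\paragraph{Asymptotics.}
We now know that $p\to1/a$ and, with $Y(u)=e^u/u$,
\[
qu=(1+o(1))\frac{n}{aY(u)},\qquad u'-u=2(1-q)v-\lambda qu\to0 .
\]
Hence $q'u'/(qu)\to1$, and therefore $\omega=o(qu)$. Dividing the recursion for $v'$ by $q'u'$ gives
\[
\frac{v'}{q'u'}=1+o(1)+\Big(\frac1a+o(1)\Big)\frac{v}{qu},
\qquad\text{so}\qquad \frac v{qu}\to\frac a{a-1}.
\]
Consequently,
\[
Y(u')-Y(u)=(1+o(1))\,Y(u)(u'-u)\ \longrightarrow\ \frac na\Big(\frac{2a}{a-1}-\lambda\Big)=\frac K{a(a-1)} .
\]
Thus $e^u/u\sim Kt/(a(a-1))$, which gives the formula for $w_1^t$. Finally, $v\sim n/((a-1)Y(u))\sim a(b-1)/(Kt)$. \qed

\end{document}
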